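# On the size of closed forms for the fixpoint of boolean equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed form for the least fixpoint of $n$ monotonic boolean equations is an expression, with sharing, built from constants and the uninterpreted right-hand sides. We prove that on any minor-closed class of undirected dependency graphs, the worst-case number of function applications needed is either at most $n\,2^{O(\sqrt{\log n})}$ or $\Omega(n^{\log_2 3})$. Two explicit families of planar graphs decide which case holds. Both bounds are attained.

## 0 Introduction

A program analysis that passes its fixpoint to an external solver cannot iterate until the values stop changing. It has to write down, in advance, an expression that is correct whatever those values turn out to be. Kuncak and Leino [10] compare two such expressions for a system of $n$ monotonic boolean equations. The Expanded Closed Form evaluates the whole system $n$ times and so contains $n^2$ function applications. The Pruned Closed Form can be exponentially larger, but it has linear size for some systems whose loops are local. This raises the question of which dependency structures admit a short closed form at all.

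For example, consider the system
$$x=f(x,y),\qquad y=g(x,y,z),\qquad z=h(y,z),$$
whose dependency graph is a path. Five applications suffice in place of nine:
$$\begin{array}{l}
\mathbf{let}\ x_1=f(0,0)\ \mathbf{in\ let}\ y_1=g(x_1,0,0)\ \mathbf{in\ let}\ z_1=h(y_1,0)\ \mathbf{in}\\
\mathbf{let}\ y_2=g(x_1,y_1,z_1)\ \mathbf{in\ let}\ x_2=f(x_1,y_2)\ \mathbf{in}\quad (x_2,y_2,z_1).
\end{array}$$

Repetition becomes expensive when information can pass through two large subsystems in either order. Here are two ways in which this can happen. Each $K$ stands for a copy of some graph with two terminals.

```
        a                       a --K-- a'
      / | \                    / \     / \
     /  K  \                  /   \   /   \
    s   |   t                s      c      t
     \  K  /                  \   /   \   /
      \ | /                    \ /     \ /
        b                       b --K-- b'

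      W(K)                        X(K)
```

In both, a path from $s$ to $t$ can visit the two copies in either order. As we shall see, one of the copies must then be evaluated twice. Nesting either construction $d$ times gives a graph, $W_d$ or $X_d$, that has $O(2^d)$ vertices and needs at least $3^d$ applications.

Our main result is that, for classes of graphs closed under minors, these are the only obstacles to almost linear size. If such a class omits some $W_d$ and some $X_d$, then its members have closed forms of size $n\,2^{O(\sqrt{\log n})}$. In particular, no minor-closed class has a growth exponent strictly between $1$ and $\log_2 3\approx1.585$. The factor $2^{O(\sqrt{\log n})}$ cannot be improved in general: planar graphs with just two layers need $n\,2^{\Omega(\sqrt{\log n})}$ applications.

The result has two restrictions. First, like the two forms of [10], our closed forms contain only constants and applications of the given functions, and no other connectives. Second, our dependency graphs are undirected, so each function may read all its neighbors. The upper bounds also hold for systems that use some edges in only one direction, but the lower bounds need not.

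We first turn the question into one about words, and then state and prove the theorem.

## 1 Using node listings

Let $G$ be a finite simple graph. A *system over $G$* has, for each vertex $v$, a boolean unknown $x_v$ and an equation $x_v=f_v(\ldots)$. The function $f_v$ is monotonic, and its arguments are the unknowns of $v$ and of the neighbors of $v$.

A *closed form for $G$* is a sequence of let-bindings, each of which applies some $f_v$ to constants and earlier names, together with a designated name for every vertex. For every choice of monotonic functions, the designated names must evaluate to the least fixpoint. The *size* of the closed form is its number of bindings.

Paths have no repeated vertices, and we read them as words, in either direction. A word *covers* a set of words if it contains each of them as a subsequence. A *listing* of $G$ is a word that covers the set of all paths of $G$. We write $\ell(G)$ for the length of a shortest listing. Listings go back to Kennedy [8], and the first half of the following proof is in substance the observation behind the Pruned Closed Form.

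**Lemma 0.** *The least size of a closed form for $G$ is $\ell(G)$.*

*Proof.* Given a listing, start with all unknowns equal to $0$ and perform the assignment $x_v:=f_v(\ldots)$ for each letter $v$ in turn. By monotonicity, the values never decrease and never exceed the least fixpoint. Suppose the final state is not a fixpoint, and append a letter whose assignment changes a value.

Consider a position at which some $x_v$ changes. If the letter $v$ has occurred before, then the unknown of some neighbor has changed since its last occurrence. Move back to that change. Starting at the appended letter, repeat this step until the current position is the first occurrence of its letter. Every unknown changes at most once, so the positions visited spell a path. By construction they form the leftmost embedding of that path in the extended word. Hence the path is not a subsequence of the listing, a contradiction.

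Conversely, take a closed form and a path $v_1\ldots v_m$. Let $f_{v_1}$ be the constant $1$, let $f_{v_j}$ return its argument $x_{v_{j-1}}$ for $j>1$, and let all other functions be $0$. Start at the name designated for $v_m$ and follow the returned arguments backwards through the bindings, as far as possible.

This trace meets every $f_{v_j}$, because changing $f_{v_j}$ to the constant $0$ and changing it to the constant $1$ give different fixpoint values at $v_m$. For $i<j$, the trace meets $f_{v_j}$ before it first meets $f_{v_i}$, because changing $f_{v_i}$ to $0$ and $f_{v_j}$ to $1$ gives the fixpoint value $1$ at $v_m$. So the sequence of bindings contains the path as a subsequence. ∎

The cost of having two possible orders is now easy to bound.

**Lemma 1.** *Let $\mathcal P$ and $\mathcal Q$ be nonempty sets of nonempty words over disjoint alphabets, neither of which is covered by a word shorter than $L$. A word that contains $\alpha\beta$ and $\beta\alpha$ as subsequences, for all $\alpha\in\mathcal P$ and $\beta\in\mathcal Q$, has length at least $3L$.*

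*Proof.* By symmetry, assume that the shortest prefix covering $\mathcal Q$ also covers $\mathcal P$. This prefix has at least $2L$ letters. Some $\beta\in\mathcal Q$ fits in no shorter prefix, so the rest of the word covers $\mathcal P$ again. ∎

## 2 The theorem

A *network* is a connected graph with two distinct *terminals* $s$ and $t$. Its other vertices are *inner*, and its paths from $s$ to $t$ are *routes*. Two networks are put *in series* by identifying the second terminal of one with the first terminal of the other. A *rooted minor* of a network is a network obtained by deletions and contractions in which each terminal becomes the corresponding terminal.

For a network $K$, the networks pictured in Section 0 are defined as follows.

* $W(K)$ consists of the cycle $s\,a\,t\,b$ and two copies of $K$ in series from $a$ to $b$.
* $X(K)$ consists of the edges $sa$, $sb$, $a't$, $b't$, $ca$, $ca'$, $cb$, $cb'$, a copy of $K$ from $a$ to $a'$, and a copy of $K$ from $b$ to $b'$.

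Let $W_0=X_0$ be the path on three vertices, with its ends as terminals, and put
$$W_{d+1}=W(W_d),\qquad X_{d+1}=X(X_d).$$
These graphs are planar and have $\Theta(2^d)$ vertices. Each is a rooted minor of the next one in its family.

A class of graphs is *minor-closed* if it is closed under deleting vertices, deleting edges, and contracting edges. A standard example is the class of *$k$-outerplanar* graphs. These have a plane drawing that vanishes after $k$ rounds of deleting the vertices on the outer face.

For a class $\mathcal C$, let $S_{\mathcal C}(n)$ be the least number such that every graph in $\mathcal C$ with at most $n$ vertices has a closed form of at most that size. Logarithms are to base 2, and implied constants may depend on the class.

**Theorem 2.** *Let $\mathcal C$ be a minor-closed class of graphs.*

(a) *If $\mathcal C$ omits some $W_d$ and some $X_d$, then $S_{\mathcal C}(n)\le n\,2^{O(\sqrt{\log n})}$.*

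(b) *Otherwise, $S_{\mathcal C}(n)=\Omega(n^{\log 3})$.*

(c) *Both bounds are attained. For each $k\ge2$, the class of $k$-outerplanar graphs has $S_{\mathcal C}(n)=n\,2^{\Theta(\sqrt{\log n})}$. The class of all minors of the graphs $W_d$ has $S_{\mathcal C}(n)=\Theta(n^{\log 3})$.*

## 3 Proof

Most of the work is in (a). We shall divide a graph recursively into pieces. At each step we can afford to repeat the simpler pieces many times, provided that paths visit the most complex pieces in one consistent order. If no such order exists, then some piece contains a cyclic arrangement of pieces equivalent to itself. Lemmas 3 to 7 show that iterating this arrangement produces every $W_d$ or every $X_d$.

### 3.0 Routes and ears

For vertices on a route $Q$, we write $x<y$ if $x$ comes first, and $Q[x,y]$ for the subpath between them. An *ear* of $Q$ is a path with distinct ends on $Q$ that shares no other vertex and no edge with $Q$. It *spans* the edges of $Q$ between its ends, and *rerouting* $Q$ replaces those edges by the ear. An edge is *reversible* if two routes use it in opposite directions. We use two observations.

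**(E0)** Suppose one ear has ends $x,y$, another has ends $x',y'$, the two share no inner vertex, and $x<x'<y<y'$. Then every edge of $Q[x',y]$ is reversible. Indeed, a route can take the first ear, run back from $y$ to $x'$, and take the second ear.

**(E1)** If an ear of $Q$ is contained in a route $P$, then rerouting $Q$ along it lowers the number of edges of $Q$ outside $P$. This is because $P$ contains no cycle.

The next lemma is a form of Duffin's observation about the Wheatstone bridge [4].

**Lemma 3.** *If a reversible edge of a network is replaced by two copies of $K$ in series, the result has $W(K)$ as a rooted minor.*

*Proof.* Let the copies run from $a$ to $b$, and let the route $P$ use the edge from $b$ to $a$. Among the routes that use it from $a$ to $b$, choose $Q$ with the fewest edges outside $P$. By (E1), every ear of $Q$ contained in $P$ spans $ab$.

The route $P$ follows $Q$ from $s$ to some vertex $x$ and then takes an ear to some $y$. It ends by taking an ear from some $x'$ to some $y'$ and following $Q$ to $t$. These two portions lie in the disjoint paths $P[s,b]$ and $P[a,t]$. Hence $x<x'\le a<b\le y<y'$ along $Q$. Contract each of $Q[s,x]$, $Q[x',a]$, $Q[b,y]$, and $Q[y',t]$. The two ears and the rest of $Q$ supply the cycle $s\,a\,t\,b$. ∎

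**Lemma 4.** *Let $e_1,\ldots,e_m$, with $m\ge2$, be vertex-disjoint edges of a network, none of them reversible. Suppose that for each $j$ some route uses $e_j$ before $e_{j+1}$, with indices taken modulo $m$. If each $e_j$ is replaced by a copy of $K$, in the direction in which routes use it, the result has $X(K)$ as a rooted minor.*

*Proof.* By induction on $m$. Put $g=e_2$ and $h=e_3$, so that $h=e_1$ when $m=2$. Let $P$ use $e_1$ before $g$. Among the routes that use $g$ before $h$, choose $Q$ with the fewest edges outside $P$. In this proof, "ear" means an ear of $Q$ contained in $P$.

We claim that every ear spans exactly one of $g$ and $h$. It spans at least one by (E1). Suppose an ear with ends $x<z$ spans both. By (E0), no ear has one end strictly between $x$ and $z$ and the other outside $Q[x,z]$. Now $P$ visits the later end of $g$, which lies strictly between $x$ and $z$. It must therefore pass one of $x,z$ before this visit and the other afterwards. But the subpath of $P$ between $x$ and $z$ is the ear. This contradiction proves the claim.

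*Case $m\ge3$.* The edge $e_1$ lies on $Q$ or on an ear. In the latter case, reroute $Q$ along that ear. In either case we obtain a route that uses $e_1$ before $h$, or one that uses $g$ before $e_1$. The induction hypothesis then applies to $e_1,e_3,\ldots,e_m$ or to $e_1,e_2$, respectively.

*Case $m=2$.* Write $g=bb'$ and $h=aa'$ in their directions of use. Put $Q_1=Q[s,b]$, $Q_2=Q[b',a]$, and $Q_3=Q[a',t]$. Every ear joins $Q_2$ to $Q_1$ or to $Q_3$. Since $P$ uses $h$ before $g$, it has the following three disjoint portions.

* It begins by following $Q$ to some $x_1\in Q_1$ and taking an ear to some $y_1\in Q_2$.
* Somewhere between $a'$ and $b$, it takes an ear from some $z_2\in Q_3$ to $Q_2$, follows a subpath $C$ of $Q_2$, and takes an ear to some $x_2\in Q_1$.
* It ends by taking an ear from some $y_3\in Q_2$ to some $z_3\in Q_3$ and following $Q$ to $t$.

Disjointness gives $x_1<x_2$ and $z_2<z_3$. By (E0), $C$ therefore lies after $y_3$ and before $y_1$. Contract the seven disjoint paths
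$$Q[s,x_1],\quad Q[x_2,b],\quad Q[b',y_3],\quad C,\quad Q[y_1,a],\quad Q[a',z_2],\quad Q[z_3,t]$$
to $s,b,b',c,a,a',t$, respectively. The rest of $Q$ supplies the edges $sb$, $b'c$, $ca$, $a't$. The four ears supply $sa$, $a'c$, $cb$, $b't$. ∎

To apply these lemmas, we need routes that keep out of the copies of $K$ they are not using. The next lemma provides them. A *comb* is a graph with seven disjoint connected subgraphs, its *teeth*, such that deleting their vertices leaves a connected graph adjacent to every tooth. If a route uses $g$ before $h$, its three *parts* are the paths left when these two edges are removed.

**Lemma 5.** *Let the route $Q$ use $g$ before $h$. Let $C$ be a comb that avoids $s$, $t$, and the ends of $g$ and $h$, and that meets exactly $p\ge1$ parts of $Q$. Suppose that in $Q\cup C$ neither $g$ nor $h$ is reversible and no route uses $h$ before $g$. Then $Q\cup C$ has a route that uses $g$ before $h$ and has fewer than $p$ parts meeting some tooth.*

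*Proof.* Call a route *admissible* if it uses $g$ before $h$ and agrees with $Q$ on the $3-p$ parts that miss $C$. Suppose every admissible route meets every tooth with each of its other $p$ parts.

Contract edges of teeth for as long as an admissible route remains. Routes of the contracted graph lift to routes of $Q\cup C$ whose parts meet the same teeth, so all our assumptions persist. Now every admissible route contains every vertex of every tooth, since an unused vertex could be contracted into a neighbor in its tooth. Moreover, no edge of a tooth joins two vertices of the same part, since such an edge could also be contracted. Fix an admissible route $R$.

*Case $p=1$.* Replace the portion of $R$ between its first and last vertices in $C$ by a path in $C$ that meets at most two teeth. The result is admissible and misses a tooth, a contradiction.

*Case $p=2$.* Each tooth has an edge joining the two parts that meet $C$. By (E0), these edges are nested ears of $R$. Take three of them, and let the middle one have ends $x<y$. The other two are connected by a path in $C$ that avoids the middle tooth. This path contains an ear with one end strictly between $x$ and $y$ and the other outside $R[x,y]$. If both its ends lie in one part, rerouting gives an admissible route that misses $x$ or $y$. Otherwise, (E0) makes $g$ or $h$ reversible. Both are contradictions.

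*Case $p=3$.* The parts properly color each tooth, using all three colors. A tooth is connected, so it contains a path on three vertices of different colors. Choose three teeth for which the middle vertices of these paths have the same color. Let $x_j,y_j,z_j$ be the vertices of the $j$th path in the first, second, and third part, numbered so that $x_1<x_2<x_3$.

If the middle vertices are in the first part, the ears $x_1y_1$ and $x_2z_2$ make $g$ reversible. The case of the third part is symmetric. If they are in the second part, (E0) gives $y_3<y_2<y_1$ and $z_1<z_2<z_3$. Then
$$R[s,x_1],\quad R[y_1,z_2],\quad y_2,\quad R[x_2,y_3],\quad R[z_3,t]$$
form, in this order, a route that uses $h$ before $g$, again a contradiction. ∎

### 3.1 Rings

A route *traverses* a copy of a network $K$ if one of its subpaths is a route of that copy and it has no other vertex in the copy. A *ring* over $K_1,\ldots,K_m$ is a network with two properties:

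* It contains copies of $K_1,\ldots,K_m$, and no inner vertex of one copy lies in another.
* For each $j$, some route $P_j$ traverses $K_j$ and later $K_{j+1}$, with indices taken modulo $m$.

The route $P_j$ may meet the other copies in any way.

**Lemma 6.** *Let $\mathcal A$ be a nonempty class of networks that is closed under taking connected subgraphs containing both terminals. Suppose that for some $m\ge2$, any $m$ members of $\mathcal A$, not necessarily distinct, have a ring in $\mathcal A$. Then every $W_d$, or every $X_d$, is a rooted minor of a member of $\mathcal A$.*

*Proof.* We first derive three constructions within $\mathcal A$.

*Series.* In a ring, the subgraph $P_1\cup K_1\cup K_2$ consists of $K_1$ and $K_2$ in series, possibly with connecting paths. Up to such paths, we can therefore put any number of members in series.

*Disjoint rings.* Let $K\in\mathcal A$. Put three copies of $K$ in series, form a ring over $m$ copies of the result, and consider only the middle copies of $K$. This gives a ring over $K,\ldots,K$ in which the copies are vertex-disjoint and avoid $s$ and $t$. Call such a ring *disjoint*.

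*Combs.* In a disjoint ring, some route avoids one of the copies $K_j$. Suppose not, and let $U_j$ be the component containing $s$ after the vertices of $K_j$ are deleted. The route $P_j$ shows that $K_j$ lies in $U_{j+1}$. It also joins $K_{j+1}$ to $t$ while avoiding $K_j$, so $K_{j+1}$ misses $U_j$. Hence $U_j\subsetneq U_{j+1}$ for every $j$ modulo $m$, which is impossible.

Take the union of a route that avoids $K_j$, the route $P_j$, and $K_j$ itself, and put seven such networks in series. The result is a comb in $\mathcal A$. Its teeth are copies of $K$, and each tooth is traversed by some route.

Next we show that for every $K\in\mathcal A$, some member has $W(K)$ or $X(K)$ as a rooted minor. Let $K^0$ be two copies of $K$ in series, and let $K^{r+1}$ be a comb as above whose teeth are copies of $K^r$. Every $K^r$ has $K^0$ as a rooted minor. Take a disjoint ring over copies of $K^{3m}$, and call these copies *cores*. We shall shrink the cores and change the routes until each $P_i$ avoids every core other than cores $i$ and $i+1$.

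Handle the pairs $(i,j)$ with $j\notin\{i,i+1\}$ one at a time. While $P_i$ meets core $j$, consider the union of $P_i$ and core $j$. In it, replace the subpaths through cores $i$ and $i+1$ by edges $g$ and $h$. If one of these edges is reversible, or if some route uses $h$ before $g$, then Lemma 3 or Lemma 4 gives the required rooted minor of the ring. Otherwise, Lemma 5 gives a new $P_i$ and a tooth of core $j$ that meets fewer of its parts. Make this tooth the new core $j$, and change $P_{j-1}$ and $P_j$ inside the old core so that they traverse it.

A pair is finished after at most three rounds, so each core shrinks fewer than $3m$ times. Finished pairs stay finished. Indeed, cores only shrink, and in each round a route gains vertices only within a core that it already meets.

At the end, take the union of the routes and the cores, and replace each core by an edge. Lemma 3 applies if one of these edges is reversible, and Lemma 4 applies otherwise. So the ring has $W(K)$ or $X(K)$ as a rooted minor.

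Finally, $W_0=X_0$ is a rooted minor of any two members in series. Suppose that $W_d$ and $X_{d'}$ were the last graphs of their families to occur as rooted minors of members. Put two such members in series to obtain $K$. Then $W(K)$ has $W_{d+1}$, and $X(K)$ has $X_{d'+1}$, as a rooted minor. This is a contradiction. ∎

### 3.2 Pieces

Fix numbers $w$ and $D$. A *piece* is a graph with at most $w$ numbered *boundary* vertices, no two of which are adjacent. Its other vertices are *inner*. A piece $J'$ is a *subpiece* of $J$ if it is a subgraph of $J$, its inner vertices are inner in $J$, and it contains every edge of $J$ at those vertices. Subpieces are *separate* if no inner vertex of one lies in another.

A path may pass through a piece several times, and we need to record how. A *pattern* is a list of ordered pairs of boundary vertices which, viewed as directed edges, form vertex-disjoint directed paths. It has fewer than $w$ pairs. A *routing* of a pattern consists of one path for each pair, from its first vertex to its second. All other vertices of these paths must be inner, and no inner vertex may be used twice.

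Let $J'$ be a subpiece of $J$. The *strands* in $J'$ of a routing in $J$ are those subpaths of its paths that lie in $J'$, join two boundary vertices of $J'$, and otherwise use only inner vertices of $J'$. List the strands path by path, in their order along each path. Their ends form a pattern, which we call the *induced* pattern. We repeatedly use the following exchange property: replacing the strands by any other routing of the induced pattern again gives a routing in $J$.

Two pieces with the same boundary are of the same *kind* if both of the following hold.

* The same patterns have routings in them.
* Whenever one graph is glued to each of them along the boundary, the two results agree on whether they have a $W_D$ minor and on whether they have an $X_D$ minor.

For a fixed boundary size and a property definable in monadic second-order logic, agreement under all gluings is an equivalence relation of finite index [3]. Having a fixed minor is such a property, so there are finitely many kinds. By the exchange property, replacing a subpiece by one of the same kind preserves the kind of the enclosing piece.

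**Lemma 7.** *Let $J$ be a piece of kind $\kappa$ with separate subpieces $J_1,\ldots,J_m$ of kind $\kappa$, where $m\ge2$. Let $\tau$ be a pattern, and let $i$ be the index of one of its pairs. Suppose that for each $j$ modulo $m$, some routing $R_j$ of $\tau$ in $J$ induces $\tau$ in both $J_j$ and $J_{j+1}$, and that the $i$th path of $R_j$ contains the $i$th strand in $J_j$ and later the $i$th strand in $J_{j+1}$. Then $J$ has a $W_D$ minor or an $X_D$ minor.*

*Proof.* We want to use Lemma 6. The difficulty is that the $i$th path may have further strands in $J_j$, which must be kept away from the network that we place on the $i$th strand.

A *descent* consists of a piece of kind $\kappa$, a subpiece of kind $\kappa$ called its *hole*, and a routing of $\tau$ that induces $\tau$ in the hole, with the $i$th strand on the $i$th path. Its *map* sends the index of each strand to the index of the path containing it. Every such map fixes $i$. Substituting one descent into the hole of another gives a descent whose map is the composition of the two maps. Each $R_j$ gives two descents, with holes $J_j$ and $J_{j+1}$.

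Fix a descent whose map $\pi$ has an image $I$ of least size. For the map $\varphi$ of any descent, the image of $\pi\circ\varphi\circ\pi$ has at least $|I|$ elements. So $\pi\circ\varphi$ is injective on $I$. Since $i\in I$, it follows that
$$(\pi\circ\varphi)(r)=i\quad\Rightarrow\quad r=i\ \text{ or }\ r\notin I. \tag{0}$$

Let $\mathcal A$ be the class of networks $K$ for which some piece of kind $\kappa$, called a *witness*, contains

* a copy of $K$ whose terminals are the $i$th pair of $\tau$, and
* a path for each pair of $\tau$ whose index is outside $I$,

where the remaining vertices of all these subgraphs are inner vertices of the piece and none of them is used twice. The class $\mathcal A$ is nonempty, because $\tau$ has a routing. It is closed under connected subgraphs containing both terminals.

Given $K_1,\ldots,K_m\in\mathcal A$, substitute their witnesses for $J_1,\ldots,J_m$ in $J$. Substitute the result into the hole of the fixed descent. We obtain a piece $J^*$ of kind $\kappa$. By exchange, the routing of the fixed descent and $R_j$ combine into a routing of $\tau$ in $J^*$. Let $P_j$ be its $i$th path.

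By (0), every strand of $P_j$ in the $j$th witness has index $i$ or an index outside $I$. Replace the $i$th strand by a route of $K_j$, and replace the others by the paths that the witness provides. Do the same in the next witness. Now $P_j$ traverses $K_j$ and later $K_{j+1}$. Thus the union of all the $P_j$ and all the $K_j$ is a ring over $K_1,\ldots,K_m$.

The paths of the fixed descent with indices outside $I$ have no strand in its hole. They therefore belong to all $m$ combined routings. The replacements and the $K_j$ add only inner vertices of the hole, so these paths share no inner vertex of $J^*$ with the ring. Hence $J^*$ witnesses that the ring is in $\mathcal A$.

By Lemma 6, some piece of kind $\kappa$ has a $W_D$ or $X_D$ minor. By the definition of kinds, so does $J$. ∎

### 3.3 The upper bound

We use two further published results. The graphs that exclude a fixed planar minor have bounded treewidth [13]. An $n$-vertex graph of treewidth $k$ has a rooted binary tree decomposition of width at most $3k+2$ and depth $O(\log n)$ [2].

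**Lemma 8.** *For each fixed $d$, every $n$-vertex graph $G$ with neither a $W_d$ minor nor an $X_d$ minor has a listing in which each vertex occurs at most $2^{O(\sqrt{\log n})}$ times.*

*Proof.* Assume $n\ge2$. Add two vertices $s,t$, each adjacent to all vertices of $G$, and put $D=d+3$. The graph $W_D$ contains three disjoint copies of $W_d$, and $X_D$ contains three disjoint copies of $X_d$. So the enlarged graph has neither a $W_D$ minor nor an $X_D$ minor.

Take a rooted binary tree decomposition of the enlarged graph that has depth $O(\log n)$, has root bag $\{s,t\}$, and has bags of size at most some $w$ depending only on $d$. Number the vertices of each bag. Every node $\nu$ of the tree then defines a piece $J_\nu$. Its boundary is the bag of $\nu$, its inner vertices are the other vertices in bags of descendants of $\nu$, and its edges are all edges at these inner vertices. Descendants give subpieces, and incomparable nodes give separate pieces.

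A *slot* at $\nu$ is a triple $\lambda=(\nu,\tau,i)$, where $\tau$ is a pattern that has a routing in $J_\nu$ and $i$ is the index of a pair of $\tau$. The *words* of $\lambda$ are the $i$th paths of the routings of $\tau$, with their ends removed. The words of the root slot for the single pair $(s,t)$ are exactly the paths of $G$. We shall construct, for every slot, a word that covers its words.

The *type* of $\lambda$ consists of the kind of $J_\nu$, the pattern $\tau$, and the index $i$. Let $T$ be the number of types. It depends only on $d$, and each node has at most $T$ slots.

A routing of $\tau$ *shows* the slot $(\nu',\tau',i')$ on its $i$th path if $\nu'$ is $\nu$ or a descendant of $\nu$, the routing induces $\tau'$ in $J_{\nu'}$, and strand $i'$ lies on path $i$. If some routing does so, we say that this slot is *below* $\lambda$. This relation is reflexive, and it is transitive by exchange.

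For a type $\theta$, take the largest number of pairwise incomparable nodes that carry a slot of type $\theta$ below $\lambda$. Let $a_\theta(\lambda)$ be the minimum of this number and $T$. The *rank* of $\lambda$ is $\sum_\theta a_\theta(\lambda)$, which lies between $1$ and $T^2$. No $a_\theta$ increases when we pass to a slot below $\lambda$.

Put $\Delta=\lceil\sqrt{\log n}\,\rceil$ and $q=2^\Delta$. The *successors* of $\nu$ are its descendants at distance $\Delta$, so there are at most $q$ of them. Fix $\lambda=(\nu,\tau,i)$. Call a slot that is at a successor and below $\lambda$ *heavy* if it has the same rank as $\lambda$, and *light* otherwise. For heavy slots at different successors, write $\lambda'\to\lambda''$ if some routing of $\tau$ shows $\lambda'$ and later $\lambda''$ on its $i$th path.

*Claim: the relation $\to$ has no cycle.*

Suppose that distinct slots $\lambda_1,\ldots,\lambda_m$ form a cycle, and let $\theta$ be the type of $\lambda$. Every $\lambda_j$ has $a_\theta(\lambda_j)=a_\theta(\lambda)\ge1$. Since $\lambda_1$ and $\lambda_2$ are at different successors, $a_\theta(\lambda)\ge\min(T,2a_\theta(\lambda))$. Hence $a_\theta(\lambda)=T$. So each $\lambda_j$ has a list of $T$ pairwise incomparable nodes that carry a slot of type $\theta$ below $\lambda_j$.

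We can choose one node from each list so that all the chosen nodes are pairwise incomparable. Nodes under different successors are always incomparable, so consider the at most $T$ lists belonging to one successor. Choose a deepest node in any of these lists, set that list aside, and delete the chosen node and its ancestors from the other lists. Each list loses at most one node, so we can repeat until every list has supplied a node.

Take a routing that establishes $\lambda_j\to\lambda_{j+1}$, and apply exchange independently at the two successors involved. We get a routing that shows the slots of type $\theta$ at the two chosen nodes, in the same order. Thus $J_\nu$ and the pieces at the chosen nodes satisfy the hypothesis of Lemma 7. This contradicts the absence of $W_D$ and $X_D$ minors and proves the claim.

Now every word of $\lambda$ is a concatenation of words of heavy slots, words of light slots, and single vertices that are inner to no successor's piece. Call these slots and single vertices *items*. The single vertices come from the bags of at most $2q$ nodes, and there are fewer than $w$ strands at each successor. So each word of $\lambda$ is described by a sequence of at most $3qw$ items. We cover all these sequences by one word over the items, in two steps.

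First, write down the heavy slots in a linear order that extends $\to$. Replace each of them by $w$ repetitions of the list of all heavy slots at its node. The resulting word covers the heavy items of every sequence. To see this, divide those items into maximal runs at one successor. The first slots of consecutive runs are related by $\to$, and every run has fewer than $w$ slots. Each heavy slot occurs at most $wT$ times in this word, whose length is therefore $O(q)$.

Second, at both ends of this word and between any two consecutive letters, insert $3qw$ repetitions of the list of all other items. The result covers every sequence of items. Each light slot and each single vertex occurs in it $O(q^2)$ times.

Finally, replace every occurrence of a slot by the word constructed recursively for that slot. This gives a word that covers the words of $\lambda$.

It remains to count occurrences. Let $M(r,j)$ be the largest number of occurrences of one vertex in the word of a slot of rank at most $r$ whose node has height less than $j\Delta$. Put $M(0,j)=M(r,0)=0$. A vertex is either an item itself or inner to the piece of exactly one successor, which has at most $T$ slots. So there is a constant $A\ge1$, depending only on $d$, such that for $r,j\ge1$,
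$$M(r,j)\le A\,M(r,j-1)+A\,q^2\max\bigl(1,M(r-1,j-1)\bigr).$$
By induction on $j$, we have $M(r,j)\le(2A)^jq^{2r}$:
$$\begin{array}{cl}
& M(r,j)\\
\le & \qquad\{\text{ the recurrence and the induction hypothesis }\}\\
& A\,(2A)^{j-1}q^{2r}+A\,q^2\,(2A)^{j-1}q^{2(r-1)}\\
= & \qquad\{\text{ the two terms are equal }\}\\
& (2A)^j q^{2r}.
\end{array}$$
At the root, $r\le T^2$ and $j=O(\sqrt{\log n})$, which gives the lemma. ∎

### 3.4 The two extremal classes

Three more lemmas establish part (c).

**Lemma 9.** *Neither $W_{3k}$ nor $X_{3k}$ is $k$-outerplanar.*

*Proof.* Add to $W_2$ or $X_2$ a vertex $z$ adjacent to the middle vertices of its four defining copies of $W_0$. The result has a $K_{3,3}$ minor:

* In $W_2$, name the vertices of one copy of $W_1$ as in its definition. On one side take $\{s\}$, $\{t\}$, and the interior of the series path from $a$ to $b$. On the other side take $\{a\}$, $\{b\}$, and the set of all remaining vertices.
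* In $X_2$, name the vertices of one copy of $X_1$ as in its definition. Let $p$ be the middle vertex between $a$ and $a'$, and $p'$ the one between $b$ and $b'$. On one side take $\{a\}$, $\{a'\}$, and $\{b,p',b',z\}$. On the other side take $\{c\}$, $\{p\}$, and the set of all remaining vertices.

Now $W_{d+3}$ is $W_2$ with its four copies of $W_0$ replaced by copies of $W_{d+1}$. The inner vertices of each copy form a connected set adjacent to both its terminals. If all four sets met the outer face of a plane drawing, we could place $z$ in that face and contract the four sets, which would give a planar graph with a $K_{3,3}$ minor. So one of the sets avoids the outer face, and it contains a copy of $W_d$. The same argument applies to $X_{d+3}$. After $k$ rounds of deletion, a copy of $W_0$ therefore survives in $W_{3k}$ and in $X_{3k}$. ∎

In the next construction, one long detour can be taken at any of many places. A listing must repeat either the detour or the subsystems between those places.

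**Lemma 10.** *For every large $n$, some 2-outerplanar graph $G$ with at most $n$ vertices has $\ell(G)\ge n\,2^{(1-o(1))\sqrt{\log n}}$.*

*Proof.* Fix $d\ge1$ and put $q=2^d$. We define graphs $Z_0,\ldots,Z_d$, each with a first and a last vertex. The graph $Z_0$ is a single vertex. For $j\ge1$, the graph $Z_j$ consists of

* disjoint copies $B_1,\ldots,B_q$ of $Z_{j-1}$, where $B_i$ has first vertex $s_i$ and last vertex $t_i$, together with a new vertex $s_{q+1}$;
* a cycle that runs through new vertices $r_1,r'_1,\ldots,r_q,r'_q$ and then through a path $H$ of $q^j$ new vertices;
* the edges $t_is_{i+1}$, $t_ir_i$, and $r'_is_{i+1}$ for $1\le i\le q$.

Its first and last vertices are $s_1$ and $s_{q+1}$.

The edges $t_is_{i+1}$ of all levels form one path. Draw this path horizontally and all the cycles below it, with each cycle of a copy $B_i$ hanging beneath the portion of the path in $B_i$. The horizontal path is on the outer face. Deleting it leaves disjoint cycles, none inside another. So $Z_j$ is 2-outerplanar. By induction, it has at most $(4j+1)q^j$ vertices.

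We show by induction on $j\le d$ that a word $\sigma$ covering all paths from the first to the last vertex of $Z_j$ has length at least $(2q)^j$. This is clear for $j=0$. For $j\ge1$, let $\mathcal P_i$ be the set of paths from $s_i$ to $t_i$ in $B_i$.

Reading from the left, cut off consecutive shortest factors $L_1,\ldots,L_q$ of $\sigma$ that cover $\mathcal P_1,\ldots,\mathcal P_q$. Reading from the right, cut off consecutive shortest factors $R_q,\ldots,R_1$ that cover $\mathcal P_q,\ldots,\mathcal P_1$. These factors exist, because some member of $\mathcal P_i$ needs the whole of its factor and the members can be chosen independently.

For each $i$, a path may replace the edge $t_is_{i+1}$ by the long way round the cycle, which contains $H$. Choose its portions in $B_1,\ldots,B_i$ to need $L_1,\ldots,L_i$, and its later portions to need $R_{i+1},\ldots,R_q$. It follows that all vertices of $H$ occur after $L_i$ and, if $i<q$, before $R_{i+1}$. Call this stretch of $\sigma$ the $i$th *window*.

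For each $i$, there are two possibilities.

* $L_i$ ends before $R_i$ begins. Then $\sigma$ has at least $2(2q)^{j-1}$ letters from $B_i$.
* Otherwise, the $i$th window lies after all earlier windows. It contains at least $q^j$ letters from $H$, and $q^j\ge2(2q)^{j-1}$ because $j\le d$.

The letters counted for different $i$ occupy different positions. So $\sigma$ has length at least $q\cdot2(2q)^{j-1}=(2q)^j$.

Given $n$, take the largest $d$ with $(4d+1)2^{d^2}\le n$, so that $d=\sqrt{\log n}-O(1)$. Let $G$ consist of as many disjoint copies of $Z_d$ as fit in $n$ vertices. They use at least $n/2$ vertices, so $\ell(G)\ge n\,2^d/(8d+2)$. ∎

**Lemma 11.** *If an $n$-vertex graph $G$ is a minor of some $W_d$, then $\ell(G)=O(n^{\log 3})$, with a constant independent of $d$.*

*Proof.* Since $G$ is planar, it has at most $3n$ edges. Mark the edges of $W_d$ that represent them. Every path of $G$ lifts to a path of $W_d$ that has the same sequence of marked edges.

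Call the defining copies of $W_0,\ldots,W_d$ inside $W_d$, and the series pairs formed from them, *blocks*. A path can enter or leave a block only at its two terminals. So if its sequence of marked edges is read cyclically, the edges in any one block are consecutive. Some rotation of the sequence then makes them consecutive in the ordinary sense, for all blocks at once. To find it, take the smallest block containing the whole sequence, and cut at an end of the interval of a maximal proper subblock, if any such interval is nonempty.

For each block $B$, we define a word $\sigma_B$. It covers all sequences of distinct marked edges of $B$ in which the edges of every subblock are consecutive.

* For a series pair $B_1,B_2$, named so that $B_1$ has no more marked edges than $B_2$, take $\sigma_{B_1}\sigma_{B_2}\sigma_{B_1}$.
* For a copy of $W_j$ with $j\ge1$, take $E^4\sigma E^4$. Here $E$ lists the marked edges of its 4-cycle, and $\sigma$ is the word of its series pair.
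* For a copy of $W_0$, list its marked edges twice.

Put $\gamma=\log 3$. For $0\le x\le y$ we have $2x^\gamma+y^\gamma\le(x+y)^\gamma$, since equality holds at $y=x$ and the right side grows at least as fast in $y$. By induction, a block with $N$ marked edges has a word of length at most $8N^\gamma$.

Two copies of the word for $W_d$ cover all rotations, and hence the edge sequences of all paths of $G$. Replace each edge $uv$ by $uvu$ and append a list of all vertices. The result is a listing of length $O(n^\gamma)$. ∎

We can now assemble the theorem.

*Proof of Theorem 2.* By Lemma 0, it suffices to bound $\ell$.

For (a), choose $d$ so large that $\mathcal C$ omits both $W_d$ and $X_d$. No member of $\mathcal C$ has either as a minor, so Lemma 8 applies.

For (b), the class contains every $W_d$ or every $X_d$. Consider the routes of these networks with their ends removed. In $X(K)$, the routes
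$$s\,a\ldots a'\,c\,b\ldots b'\,t\qquad\text{and}\qquad s\,b\ldots b'\,c\,a\ldots a'\,t$$
combine arbitrary routes of the two copies of $K$ in both orders. In $W(K)$, the routes $s\,a\ldots b\,t$ and $s\,b\ldots a\,t$ do the same, except that the second runs through the copies backwards. For $K=W_d$ this makes no difference, because exchanging the terminals of $W_d$ and fixing all its other vertices is an automorphism. By Lemma 1 and induction, $\ell(W_d)\ge3^d$ and $\ell(X_d)\ge3^d$. These graphs have $\Theta(2^d)$ vertices, which gives (b).

For (c), the statement about $k$-outerplanar graphs follows from (a) and Lemmas 9 and 10. The statement about minors of the $W_d$ follows from (b) and Lemma 11. ∎

## 4 Related Work and Acknowledgments

The question comes from Kuncak and Leino [10], who prove the Pruned Closed Form correct and give examples in which it is short.

The closest earlier results concern the node listings that Kennedy [8] introduced for data flow analysis. Aho and Ullman [0] construct listings of length $O(n\log n)$ for reducible flow graphs. Markowsky and Tarjan [11] show that this bound is tight, and that some directed graphs of bounded degree need length $\Omega(n^2)$. Kleitman and Kwiatkowski [9] show that the complete graph needs length $(1-o(1))n^2$. The result of Aho and Ullman depends on edge directions and is not implied by ours.

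Variants of the same quantity appear in several other subjects:

* non-adaptive shortest-path relaxation, where Eppstein [6] proves worst-case lower bounds and asks about individual graphs, a question taken up computationally by Hu and Kozma [7];
* cycle breaking for logic programs [5];
* temporal labelings that preserve all paths [12];
* words that drive monotone boolean networks to a fixpoint [1].

We know of no earlier classification of listing length over minor-closed classes, and of no earlier appearance of the growth rate $n\,2^{\Theta(\sqrt{\log n})}$ in this problem.

Besides the results cited in the proof [2, 3, 4, 13], we have borrowed two general ideas. Separating two growth rates by a configuration that can be pumped is familiar from automata theory, for instance from Weber and Seidl [14]. Choosing a map with a smallest image, as in Lemma 7, is a standard device in the theory of finite semigroups.
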